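# On the Worst-Case Throughput of Large-Scale Batch-Processing Systems with Several Service Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a closed system in which $n$ clients produce jobs that are batched by type and pass through $d$ levels of parallel servers. Times are exponential, every level uses the same preemptive priority order, and the numbers of servers grow linearly in $n$. The mean-field fixed point predicts the throughput in closed form. We ask by what factor this prediction can exceed the long-run throughput.

In the mean-field model with two job types, the worst factor is of order exactly $\sqrt d$. With at least $d+1$ types and $d\ge2$, it lies between $d$ and $d+1$. The examples start empty, allow any common batch size, and stay slow in the finite system for a time exponential in $n$.

The upper bounds also hold for the stationary throughput as $n\to\infty$. With $d+1$ types and $d\ge3$, the stationary factor can be arbitrarily close to $d-1$. For two types we do not prove a stationary lower bound.

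## 1 Introduction

Batch sizes in a large data-processing system can be chosen quickly if its throughput has a closed form. Kar et al. [9] obtain such a formula from the fixed point of a mean-field model. They justify it through global attraction of the fixed point, which they treat for a single level of service. Their Appendix A.3 formulates the model with $r$ job types and $d$ successive levels, but leaves its long-run behavior for $d\ge2$ open.

The extension looks harmless. All jobs follow one route, no job revisits a level, and the priority order is the same everywhere. We show that the formula nevertheless fails, and we determine the size of the failure. Call the ratio of predicted to actual throughput the *loss*. Its worst-case values are as follows, with $o(1)$ referring to $d\to\infty$.

| Job types | Mean-field model, worst initial state | Stationary regime, $n\to\infty$ |
|---|---|---|
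| $1$ | $1$ | $1$ |
| $2$ | between $(0.39-o(1))\sqrt d$ and $(1.07+o(1))\sqrt d$ | at most $(1.07+o(1))\sqrt d$ |
| $\ge d+1$ | between $d$ and $d+1$, for $d\ge2$ | between $d-1$ and $d+1$, for $d\ge3$ |

Our main contribution is the second row, which is the read/write setting of [9]. A burst of high-priority jobs travels through the levels and blocks each in turn, while almost all other jobs wait behind it. When it leaves, the waiting clients are released together and produce the next burst. Exponential service disperses the burst, and this limits the loss to order $\sqrt d$. With many types, a fresh type can take over at each level, and the loss becomes linear. The examples use rare high-priority types and widely separated service rates.

Sect. 2 reviews earlier work and Sect. 3 defines the model. Sect. 4 proves the upper bounds. Sects. 5 and 6 give the examples for two and for many types, and Sect. 7 concludes. The two longer proofs are in the Appendix.

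## 2 Related Work

In single-server networks, priorities can cause instability below nominal capacity, as shown by Rybko and Stolyar [16]. Harrison and Nguyen [6] gave closed networks that do not attain their bottleneck throughput. Jin, Ou and Kumar [8] bound the throughput of closed networks by linear programs. Morrison and Kumar [12] study the throughput guaranteed by all non-idling policies in closed re-entrant lines. The idea that priorities force stations to work in alternation comes from this literature.

For large systems, Rybko, Shlosman and Vladimirov [15] construct a closed priority network whose mean-field limit oscillates. Perry and Whitt [14] find oscillation and congestion collapse in a many-server fluid model. These works exhibit bad behavior in particular networks. We seek matching bounds over a class of networks, and in Theorem 6.1 we also reach the stationary distribution. We know of no earlier $\sqrt d$ bound for this problem in either direction.

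Several tools are borrowed. The bound $d+1$ is a many-server form of the classical pessimistic throughput bound [11], and we claim no novelty for it. Piecewise linear Lyapunov functions are standard for fluid models [2]. The sequences in Lemma 4.1 are time reversals of what Hayes [7] calls very weak martingales, and our proof interpolates between mass and dissipation in the manner of Nash [13]. Selecting a regime by comparing escape probabilities follows Freidlin and Wentzell [5].

## 3 Queueing Model and Worst-Case Loss

An active client produces a job at rate $\lambda$ and is then inactive until that job finishes. The job has type $i\in\{1,\dots,r\}$ with probability $p_i>0$. Type-$i$ jobs instantly form batches of size $k_i$, which visit levels $1,\dots,d$ in order. Level $j$ has $m_j$ servers, with $m_j/n\to\alpha_j>0$, and serves a type-$i$ batch at rate $\mu_{ij}$. Lower indices have preemptive priority.

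Let $y_{ij}$ be the number of type-$i$ jobs at level $j$, divided by $np_i$. Let $x=1-\sum_{i,j}p_iy_{ij}$ be the fraction of active clients, and put $\rho_{ij}=p_i/(k_i\mu_{ij}\alpha_j)$. The mean-field model is

$$
\dot y_{ij}=u_{i,j-1}-u_{ij},\qquad u_{i0}=a:=\lambda x,\qquad
u_{ij}=\min\Big\{\mu_{ij}y_{ij},\ \frac{1-\sum_{l<i}\rho_{lj}u_{lj}}{\rho_{ij}}\Big\}.\tag{1}
$$

Here $\rho_{ij}u_{ij}$ is the fraction of level $j$ that serves type $i$. (The display in [9, Appendix A.3] omits the server limit for type 1. We keep it, as do their Markov chain and their two-type theorem.) The vector field is Lipschitz on the compact state space $\{y\ge0,\ x\ge0\}$. Write $A(t)=\int_0^ta$.

We use two standard facts.

- **(F1)** Fix a time horizon and an accuracy. The scaled chain and its scaled count of new jobs follow $y$ and $A$ to that accuracy, except with probability $O(e^{-cn})$, uniformly in the initial state. This follows from Poisson tail bounds and Gronwall's inequality [3, 10].
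- **(F2)** Every limit point of the scaled stationary distributions is invariant under the flow (1) [1]. So is every limit point of the time averages of a trajectory.

Under an invariant probability measure $\pi$, all flows $u_{ij}$ have the same mean $\theta(\pi)=\mathbb E_\pi a$. Define

$$
\rho_j=\sum_i\rho_{ij},\qquad D=\frac1\lambda+\sum_{i,j}\frac{p_i}{\mu_{ij}},\qquad
\Theta^*=\min\Big\{\frac1D,\ \min_j\frac1{\rho_j}\Big\}.
$$

Every state satisfies

$$
\sum_i\rho_{ij}u_{ij}\le1\quad(1\le j\le d),\qquad \frac a\lambda+\sum_{i,j}\frac{p_iu_{ij}}{\mu_{ij}}\le1 .\tag{2}
$$

At least one of these $d+1$ inequalities is an equality, since nobody waits if no level is full. Hence $\theta(\pi)\le\Theta^*$, and every fixed point has throughput exactly $\Theta^*$. For $d=1$ and $r\le2$, this is the formula of [9].

Let $\Theta^{(n)}$ be the throughput of the finite system under any stationary distribution. Taking suprema over systems with $d$ levels and at most $r$ types, we define

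$$
L(r,d)=\sup\ \sup_\pi\frac{\Theta^*}{\theta(\pi)},\qquad
L^{\rm st}(r,d)=\sup\frac{\Theta^*}{\liminf_n\Theta^{(n)}/n}.
$$

By (F2), $L^{\rm st}\le L$, and every trajectory has $\liminf_t A(t)/t\ge\Theta^*/L$.

## 4 Mean-field Guarantees

Low-priority jobs are obstructed when the high-priority flow is large at *some* level. A union bound over the levels costs a factor $d$. The following inequality reduces it to $K_d:=1+3\sqrt{d/8}$.

**Lemma 4.1.** *Let $X_0,\dots,X_d\ge0$ have mean $\theta$, with $\mathbb E[X_{j-1}\mid X_j]=X_j$ for $1\le j\le d$. Then $\mathbb P(\max_jX_j\ge h)\le K_d\,\theta/h$ for all $h>0$.*

*Proof.* By scaling, take $h=1$. Put $Y_j=\min(X_j,1)$. Let $\varphi(v)=v^2$ on $[0,1]$ and $\varphi(v)=2v-1$ for $v\ge1$. For $v,w\ge0$,

$$
\varphi(v)-\varphi(w)-\varphi'(w)(v-w)=2\int_w^v(s\wedge1-w\wedge1)\,ds\ \ge\ (v\wedge1-w\wedge1)^2 .
$$

Apply this with $(v,w)=(X_{j-1},X_j)$. The linear term has mean zero, so summing over $j$ gives

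$$
\sum_{j=1}^d\mathbb E(Y_j-Y_{j-1})^2\le\mathbb E\varphi(X_0)\le2\theta .
$$

Walking to a maximizing index from both ends shows that

$$
2\max_jY_j^{3/2}\le Y_0+Y_d+\sum_{j=1}^d\big|Y_j^{3/2}-Y_{j-1}^{3/2}\big| .
$$

Concavity of the square root gives $|v^{3/2}-w^{3/2}|\le\frac32|v-w|\sqrt{(v+w)/2}$. By Cauchy–Schwarz, the last sum has mean at most $\frac32\sqrt{2\theta}\sqrt{d\theta}$. Hence $\mathbb E\max_jY_j^{3/2}\le K_d\theta$. ∎

**Theorem 4.2.** *For all $r,d\ge1$:*

1. *$L(r,d)\le d+1$.*
2. *$L(1,d)=1$.*
3. *$L(2,d)\le(1+\sqrt{K_d})^2=(3/\sqrt8+o(1))\sqrt d$.*

*Proof.* Choose the time unit so that $\Theta^*=1$. Then $D\le1$ and all $\rho_j\le1$. Fix an invariant $\pi$ and write $\theta=\theta(\pi)$.

For part 1, the left sides of (2) sum to at least one. Taking means gives

$$
\theta\Big(D+\sum_j\rho_j\Big)\ge1.\tag{3}
$$

For parts 2 and 3, let $0<\eta\le1$ and define

$$
V=\max_{0\le j\le d}\ \sum_{l=1}^j\Big(y_{rl}-\frac\eta{\mu_{rl}}\Big).
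$$

Along a trajectory $V$ is Lipschitz. Wherever it is differentiable, its derivative equals that of any maximizing term. If a maximizer is $j\ge1$, then $\dot V=a-u_{rj}$ and $\mu_{rj}y_{rj}\ge\eta$. If $0$ is a maximizer, then $\dot V=0$ and $\sum_ly_{rl}\le\eta\sum_l1/\mu_{rl}$. In particular, $\dot V\le a$ almost everywhere.

For $r=1$, take $\eta=1$. In the first case $u_{1j}\ge1$. In the second, $x\ge1-(D-1/\lambda)\ge1/\lambda$, so $a\ge1$. Thus $\dot V\le a-1$, and invariance gives $\theta\ge1$.

For $r=2$, take $\eta\le1/2$ and let $\mathcal E=\{\max_{j\ge1}u_{1j}<1-\eta\}$. On $\mathcal E$, type 1 has no queue, and the second argument of the minimum defining $u_{2j}$ is at least $\eta$. So $u_{2j}\ge\eta$ in the first case. In the second case,

$$
x\ge1-(1-\eta)(D-1/\lambda)\ge(1-\eta)/\lambda ,
$$

so $a\ge\eta$. Therefore $\dot V\le a-\eta\mathbf 1_{\mathcal E}$, and invariance gives $\pi(\mathcal E)\le\theta/\eta$.

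It remains to bound $\pi(\mathcal E^c)$. The flow $u_{1j}$ is a continuous function of $y_{1j}$ alone. For continuous $\psi$, the quantity $\psi(u_{1j})(u_{1,j-1}-u_{1j})$ is therefore the time derivative of a $C^1$ function of $y_{1j}$, and has mean zero. This says that

$$
\mathbb E_\pi[u_{1,j-1}\mid u_{1j}]=u_{1j}.
$$

Lemma 4.1 yields $\pi(\mathcal E^c)\le K_d\theta/(1-\eta)$. Hence $1/\theta\le1/\eta+K_d/(1-\eta)$. Take $\eta=1/(1+\sqrt{K_d})$. ∎

One consequence concerns batch sizing with two types. Among any finite set of batch sizes, those that maximize $\Theta^*$ are asymptotically optimal to within a factor $O(\sqrt d)$.

## 5 The Two Job-Type Case

### 5.1 A traveling obstruction

We first consider high-priority jobs alone. A *line* of length $b$ consists of service times $\tau_1,\dots,\tau_b>0$ and capacities with $C_\ell>C_b=1$ for $\ell<b$. Its dynamics are

$$
\dot z_\ell=v_{\ell-1}-v_\ell,\qquad v_\ell=\min\{z_\ell/\tau_\ell,\,C_\ell\},\qquad v_0=0.\tag{4}
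$$

Level $\ell$ is *closed* when $z_\ell>C_\ell\tau_\ell$, since all its servers are then taken.

The line *holds for time $T$* if there are times $0=e_0<e_1<\dots<e_b$, with $e_b\ge T$, such that the solution from $(1,0,\dots,0)$ keeps level $\ell$ closed throughout $[e_{\ell-1},e_\ell]$. Low-priority jobs that start at level 1 cannot leave such a line before time $T$.

**Lemma 5.1.** *There are lines of length $b$ that hold for time $(1-o(1))\sqrt{b/2\pi}$ as $b\to\infty$.*

*Proof.* We construct a flat-topped subsolution from the heat equation, and normalize $C_b$ at the end.

Fix a small $h>0$. Put $C_1=H=1/(2h+3h^2)$ and $\tau_1=h^2$. Then level 1 is closed, with $v_1=H$, on $[0,2h+2h^2)$.

Choose a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $H$ on $[0,h-h^2]$, and vanishes beyond $h$. Let $U$ solve $U_s=U_{ww}/2$ with $U(0,\cdot)=\chi$. Its derivatives are bounded, and $U(s,\cdot)$ is even and maximal at $0$. Moreover, $U(1,0)\to1/\sqrt{2\pi}$ as $h\to0$.

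Set $\tau=(b-1)^{-1/2}$, with $b$ so large that $\tau\le h^2/2$, and define

$$
W(s,w)=U\big(s,(|w|-\tau)^+\big).
$$

This function is $C^1$ with Lipschitz derivatives. It satisfies $W_{ww}\ge2W_s$ almost everywhere, because equality holds for $|w|>\tau$, while $W_{ww}=0\ge U_{ww}(s,0)$ for $|w|<\tau$. Taylor's formula gives a constant $B>0$, depending only on $\chi$, such that

$$
W(s,w+\tau)>W(s+\tau^2,w)+\tau W_w(s+\tau^2,w)-B\tau^3.\tag{5}
$$

Put

$$
s_\ell=(\ell-1)\tau^2,\qquad e_\ell=h+h^2+(\ell-1)\tau,\qquad
\psi_\ell(t)=W(s_\ell,t-e_\ell)-\ell B\tau^3 .
$$

For $\ell\ge2$, choose $\tau_\ell=\tau$ and $C_\ell=\max\psi_\ell=U(s_\ell,0)-\ell B\tau^3$. These capacities decrease strictly, and $C_b\to U(1,0)$ as $b\to\infty$.

We have $v_1\ge\psi_1$, and (5) says that $\psi_\ell+\tau\dot\psi_\ell<\psi_{\ell-1}$. For $\ell\ge2$ and large $b$, the Gaussian tail bound gives

$$
\psi_\ell(0)\le He^{-h^2/\tau}-B\tau^3<0 .
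$$

Suppose inductively that $v_{\ell-1}\ge\psi_{\ell-1}$. At any time with $z_\ell=\tau\psi_\ell$, we would have $\dot z_\ell\ge\psi_{\ell-1}-\psi_\ell>\tau\dot\psi_\ell$. Hence $z_\ell>\tau\psi_\ell$ at all times, and so $v_\ell\ge\psi_\ell$.

Since $\psi_\ell=C_\ell$ on $[e_\ell-\tau,e_\ell+\tau]$, level $\ell$ is closed on $[e_{\ell-1},e_\ell]$. Level 1 is closed on $[0,e_1]$. Rescale time so that $C_b=1$. The line then holds for time $C_be_b\ge C_b\sqrt{b-1}$, with $C_b$ its value before rescaling. Let $b\to\infty$ and then $h\to0$. ∎

### 5.2 Closing the loop

The next result turns one passage through a line into a permanent convoy. It allows several lines in series, which we need in Sect. 6. The proof is in Appendix A.1.

**Proposition 5.2.** *Suppose a line of length $b$ holds for time $T$. Let $q,k\ge1$, $d=qb\ge2$ and $\varepsilon>0$. There are a system with $d$ levels, $q+1$ types and common batch size $k$, and a compact set $G$ of states, such that:*

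1. *$|\Theta^*-1|<\varepsilon$, and the empty state lies in the interior of $G$.*
2. *From every state of $G$, the trajectory is in the interior of $G$ at some time $t\ge qT$ with $A(t)<1+\varepsilon$.*

Interiors are relative to the state space. By continuity and compactness, the return times can be chosen bounded and the returns have a uniform margin. We call each return a *cycle*. Repeating cycles from the empty state gives

$$
\limsup_{t\to\infty}\frac{A(t)}t\le\frac{1+\varepsilon}{qT},\qquad\text{and hence}\qquad L(q+1,qb)\ge qT.\tag{6}
$$

By (F1), the finite system completes each cycle except with probability $O(e^{-cn})$. After decreasing $c$, a union bound shows that, with probability $1-O(e^{-cn})$, the initially empty system produces at most

$$
n(1+2\varepsilon)\Big(1+\frac t{qT}\Big)\ \text{ jobs by time }t,\qquad\text{for all }t\le e^{cn}.\tag{7}
$$

**Theorem 5.3.** *As $d\to\infty$,*

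$$
(1-o(1))\sqrt{\frac d{2\pi}}\ \le\ L(2,d)\ \le\ (1+o(1))\sqrt{\frac{9d}8}.
$$

*The lower bound holds from the empty state, for any common batch size, and persists in the finite system in the sense of (7).*

*Proof.* Apply Proposition 5.2 with $q=1$ to the line of Lemma 5.1. The upper bound is Theorem 4.2. ∎

## 6 The Many Job-Type Case

A line of length one has $z_1(t)=1-t$ until time $1-\tau_1$. It can therefore hold for any time $T<1$. Placing $d$ such lines in series nearly attains the elementary bound (3).

**Theorem 6.1.** *Let $r\ge d+1$.*

1. *If $d\ge2$, then $d\le L(r,d)\le d+1$. The lower bound holds from the empty state, for any common batch size, and persists in the sense of (7).*
2. *If $d\ge3$, then $d-1\le L^{\rm st}(r,d)\le d+1$. More precisely, for every $\varepsilon>0$ there is a system with $d$ levels and $d+1$ types such that*
$$
\Theta^*\ge1-\varepsilon\qquad\text{and}\qquad\limsup_n\frac{\Theta^{(n)}}n\le\frac1{d-1}+\varepsilon .
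$$
*Its top-priority type has batch size one, and the other types may have any common batch size.*

*Proof.* The upper bounds follow from Theorem 4.2. Part 1 follows from (6) and (7) with $b=1$ and $q=d$. The lower bound in part 2 is proved in Appendix A.2. ∎

Part 2 needs an additional idea, because a long-lived slow regime may have negligible stationary probability. We add a rare type whose population records the recent throughput. A large fluctuation of this population blocks one level, gathers the jobs and restarts the convoy. Such fluctuations are exponentially more likely when throughput is high, so fast regimes end much sooner than the convoy does.

For intermediate numbers of types, Lemma 5.1 and (6) give $L(r,d)\ge(1-o(1))\sqrt{(r-1)d/2\pi}$ when $r-1$ divides $d$ and $d/(r-1)\to\infty$.

## 7 Conclusion

With several service levels, the fixed-point formula is exact for one job type. In the mean-field model, its worst-case error is a factor $\Theta(\sqrt d)$ for two types and $d+O(1)$ for at least $d+1$ types. The latter estimate also holds in stationarity. Three questions remain open: the sharp constant for two types, the order of the loss for intermediate numbers of types, and whether two types can lose a factor of order $\sqrt d$ in stationarity.

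## A Appendix

### A.1 Proof of Proposition 5.2

We first show that jobs left over from an earlier cycle do not spoil a line.

**Lemma A.1.** *Consider a line that holds for time $T$, and let $0\le z^\circ_\ell\le\tau_\ell$ for all $\ell$.*

1. *The solution of (4) from $z^\circ$ has $z_\ell(t)<\tau_\ell$ for all $\ell$ and all $t>0$.*
2. *The solution from $z^\circ+(1,0,\dots,0)$ keeps level $\ell$ closed on $[e_{\ell-1},e_\ell]$. There is $f>e_b$ such that $z_b>\tau_b$ on $[e_{b-1},f)$, $z_b<\tau_b$ on $(f,\infty)$, and $z_\ell(f)<\tau_\ell$ for $\ell<b$.*

*Proof.* Put $\xi_\ell=z_\ell-\tau_\ell$. For $\ell<b$, the quantities $\xi_\ell$ and $v_\ell-1$ have the same sign. Moreover,

$$
\dot\xi_\ell\ge v_{\ell-1}-1-\xi_\ell/\tau_\ell\ \ \text{always},\qquad
\dot\xi_\ell\le v_{\ell-1}-1\ \ \text{when }\xi_\ell\ge0.\tag{8}
$$

The second inequality gives part 1 by induction on $\ell$. The first claim of part 2 follows by comparison with the solution from $(1,0,\dots,0)$, one level at a time.

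For the rest, we show that $\xi_\ell$ is positive on a single interval, with right endpoint $f_\ell$, and negative afterwards. This is clear for $\ell=1$. Suppose it holds for $\ell-1$. By (8), $\xi_\ell$ can become positive only while $\xi_{\ell-1}>0$. It does so, because level $\ell$ closes. It then stays positive up to and including time $f_{\ell-1}$. Afterwards it decreases strictly whenever it is nonnegative, and it reaches zero because the total mass is finite. Hence $f_1<\dots<f_b$, and we take $f=f_b$. ∎

**The system.** Divide the $d$ levels into $q$ consecutive *sections*, each a copy of the line. Write $\tau_j,C_j$ for the parameters of level $j$, and put $c_j=C_j\tau_j$. At a level of section $i$, call type $i$ the *guard*, types $l<i$ *finished*, and types $l>i$ *followers*. Type $r=q+1$ is a follower everywhere.

For large $N$, set

$$
p_1=\dots=p_q=p=N^{-6},\qquad\lambda=N^3,\qquad\alpha_j=pc_j/k,\qquad M_1=N,\qquad M_j=N^{12}\ \ (j\ge2).
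$$

At level $j$, the guard has service rate $1/\tau_j$, the other types $l\le q$ have rate $M_j$, and type $r$ has rate $M_jp_r/p$. Then $D\to0$ and $\rho_j=1/C_j+q/(M_jc_j)$, so $\Theta^*\to1$.

Let $G$ consist of the states with $y_{ij}\le\tau_j+1/N$ when $i$ guards $j$, and $y_{ij}\le1/N$ otherwise. If the proposition failed for all large $N$, there would be a sequence of initial states in $G$ violating part 2 as $N\to\infty$. We show that every such sequence has a subsequence along which part 2 holds. Masses are measured in the coordinates $y$.

**Three estimates.** For level $j$ in section $i$, define the *room* $R_j=c_j-\sum_{l\le i}y_{lj}$, and let $P_j$ be the total follower mass. By (1),

$$
M_j\min(P_j,R_j^+)\le\text{total follower outflow from level }j\le M_jR_j^+.\tag{9}
$$

First, suppose that levels $1,\dots,j_0$ have room at least $\gamma$. Then $\Psi=\sum_{j\le j_0}(d+1-j)P_j$ satisfies

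$$
\dot\Psi\le dq\,a-N\min(\Psi/d,\gamma).\tag{10}
$$

After a fixed positive time, their follower mass is therefore at most a constant times the arrivals during that time, plus $e^{-\Omega(N)}$.

Second, the same weighted sum can be formed for finished types. They occur only at levels $j\ge2$, have priority there, and leave their own sections at rate at most $1$. Hence $\dot\Psi\le dq-N^{12}\min(\Psi/d,\min_jc_j)$. Their mass is always $O(1/N)$, and is $O(N^{-12})$ after time $1/N$.

Third, $\dot x=\sum_lp_lu_{ld}-\lambda x$. On bounded intervals with bounded arrivals, this gives

$$
A(t)-A(s)\le x(s)+O(p)+\int_s^tu_{rd}.\tag{11}
$$

**Step 1: loading.** Call a state *ready for section $i$* if it has the following form up to $o(1)$. Each type $l\ge i$ has one unit of mass at the first level of section $i$. The only other mass is guard mass, at most $\tau_j$ at each level $j$. In such a state $x=o(1)$.

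Initially $x=1-O(1/N)$. Until time $t_0=N^{-2}$, only $O(1/N)$ follower mass leaves level 1, by (9). Since $\lambda t_0=N$, we get $A(t_0)=1+o(1)$, and the state at $t_0$ is ready for section 1.

**Step 2: holding.** Suppose the state at time $t_{i-1}$ is ready for section $i$. Pass to a subsequence on which all guard masses converge, and take $f$ from Lemma A.1 for section $i$.

Designate the $\ell$th level of this section during $t_{i-1}+[e_{\ell-1},e_\ell)$, and its last level $j=ib$ at all later times. Let $t'$ be the first time at which the designated level has nonnegative room, capped at $t_{i-1}+f+1$.

Before $t'$, no follower passes a level while it is designated. Thus only $o(1)$ follower mass leaves the section, and (11) gives $A(t')-A(t_{i-1})=o(1)$. Every guard therefore has cumulative input $o(1)$ into its section, and loses only $o(1)$ capacity to finished types. By Gronwall's inequality, its masses follow (4) uniformly up to $t'$, with error $o(1)$. Lemma A.1 now gives

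$$
t'-t_{i-1}\to f>T,\qquad R_j(t')=0 .
$$

The same lemma provides a constant $\gamma>0$ such that, on $[t'-2\gamma,t']$, level $j$ is designated and all earlier levels have room at least $\gamma$. By (10), the follower mass before level $j$ is $o(1)$ at time $t'$.

If $i=q$, we have a sharper bound. No type-$r$ job finishes during this interval, so $x=O(p)$ on its second half. By (10) and (11), the follower mass before level $d$ is then $O(p)$ at time $t'$.

**Step 3: release.** Just after $t'$, the guard leaves level $j$ at rate $1-o(1)$. If $b\ge2$, it enters at a rate bounded away from $1$, by Lemma A.1. After decreasing $\gamma$, we obtain for $s=o(1)$

$$
\gamma s-Q(s)-O(N^{-12})\ \le\ R_j(t'+s)\ \le\ s+O(N^{-12}).\tag{12}
$$

Here $Q=0$ if $b\ge2$. If $b=1$, then $Q(s)$ is the guard mass entering level $j$ during $[t',t'+s]$.

*Case $i<q$.* Let $\varepsilon_N\to0$ bound $1/N$, $x(t')$, and the follower mass outside level $j$ at time $t'$. Put $s_N=\varepsilon_N^{1/3}$ and $t_i=t'+s_N$.

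During $[t',t_i]$, a type $l>i+1$ is served at level $j$ only when $y_{i+1,j}<R_j=o(1)$. By that time, type $i+1$ has placed mass $1-o(1)$ at level $j+1$, where it is the guard and leaves at a bounded rate. Since $c_{j+1}=c_1<1$, that level has negative room until $t_i$. The released followers therefore stop there.

By (11), the new arrivals and $Q(s_N)$ are $O(\varepsilon_N)$. So (12) gives $R_j\ge\gamma s_N/4$ on the second half of the interval. Since $Ns_N^2\to\infty$, (9) removes all but $o(1)$ of the followers from level $j$. The state at $t_i$ is ready for section $i+1$.

*Case $i=q$.* Take $s\le N^{-5}$. New arrivals are at most $\lambda s\le N^{-2}$. If $b=1$, then $q\ge2$, and newly produced type-$q$ jobs must pass level 1, where their service rate is $N$. Hence

$$
Q(s)=O\big(p+N(p+\lambda s)s\big)=O(N^{-6}).
$$

By (12), $R_d\ge\gamma N^{-5}/4$ for $N^{-5}/2\le s\le N^{-5}$. Since $M_d=N^{12}$, (9) drains level $d$ within this interval.

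At $t_q=t'+N^{-5}$, all non-guard masses are thus $O(N^{-2})$. The guard mass at level $d$ is at most $\tau_d+O(N^{-6})$. At every other level it is below $\tau_j$ by a constant, by Lemma A.1. So the state is in the interior of $G$. Finally, $t_q\ge qT$ for large $N$, and $A(t_q)=1+o(1)$. ∎

### A.2 Proof of Theorem 6.1, part 2

Put $q=d-1$ and $\xi=1/(2q)$. Fix $\xi<\zeta_1<\zeta<1/2$. We construct a system with $\Theta^*$ arbitrarily close to $1$ and $\limsup_n\Theta^{(n)}/n\le2\zeta$. Letting $\zeta\downarrow\xi$ proves the theorem.

**Constants.** For $0\le s<1$, define

$$
\Lambda_s(\gamma)=\zeta_1\log\big(1+s(e^\gamma-1)\big)+\xi(1-s)(e^\gamma-1),\qquad
I(s)=\sup_\gamma\{\gamma-\Lambda_s(\gamma)\}.
$$

At $s=0$ the maximizer is $\gamma=\log(1/\xi)$. Thus

$$
I:=I(0)=\xi-1-\log\xi,\qquad I'(0)=-(\zeta_1-\xi)(1/\xi-1)<0 .
$$

Fix $s>0$ and $g>0$ with $I(s)<I-4g$.

**The base system.** Choose $\theta_-<1/q<\theta_+$ sufficiently close to $1/q$. Take the system of Appendix A.1 with $b=1$ and $q$ sections, with $T$ close to $1$ and $N$ large. Then $D+\sum_j\rho_j$ is close to $q$.

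Integrating the pointwise inequality behind (3), and using Proposition 5.2, we find a length $\Delta$ with two properties. Every trajectory has more than $\theta_-\Delta$ arrivals in each time *slot* of length $\Delta$. During consecutive cycles from $G$, it has fewer than $\theta_+\Delta$. Both hold with a margin.

**The extension.** Add a final level $d$ with $m=\lfloor\beta n\rfloor$ servers. Add a type $0$ with top priority, batch size one and probability $p_0=\mu\beta/2$, and multiply the other probabilities by $1-p_0$. Type $0$ has service rate $\mu$ at level $d$. All other new service rates equal $\omega$.

Let $Z$ be the number of type-0 jobs in the system, and put $m'=\lceil(1-\delta)m\rceil$. After the base and $\Delta$, we choose constants in the order

$$
\kappa,\quad T_0,\quad\eta,\quad\mu,\quad\beta,\quad\delta,\quad\omega .
$$

Each is sufficiently small given its predecessors, except that $T_0$ and $\omega$ are sufficiently large. The limit $n\to\infty$ comes last, and "with high probability" refers to it. The new level has load close to $1/2$, and the other loads and $D$ barely change. So $\Theta^*$ remains close to $1$.

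**Tracking.** Until $Z$ reaches $m'$, the first $q$ levels follow the base model as in (F1), if jobs at level $d$ are counted as active clients. The exponent $c$ depends only on the base, the horizon and the accuracy.

To see this, note that type 0 takes at most $\beta n$ clients and servers. At least $\delta m$ servers of level $d$ remain for the other types, and $\omega\delta m/n$ can be made as large as we wish. Their input rate is at most $n$ times a constant of the base. So their number at level $d$ falls below any prescribed fraction of $n$ within any prescribed time. It stays there over the horizon, except with probability $O(e^{-cn})$. These effects add only an arbitrarily small integrated drift error in Gronwall's inequality.

Consequently, while $Z<m'$, each slot contains at least $\theta_-\Delta n$ new jobs. If the base starts in $G$, it keeps cycling, and each slot contains at most $\theta_+\Delta n$. The failure probability is $O(e^{-cn})$ per slot. We take $\beta<c/(2I)$, so that this is negligible compared with $e^{-mI}$.

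Suppose now that $\Theta^{(n)}/n>2\zeta$ along a subsequence, and run the chain in stationarity.

**Step 1: a high starting point.** Flow balance for type 0 at level $d$ gives $\mu\,\mathbb E\min(Z,m)\ge p_0\Theta^{(n)}$. Hence

$$
\mathbb P\big(Z(0)\ge\zeta_1m\big)\ge\zeta-\zeta_1 .
$$

In the mean-field model of the extended system, long-run throughput is at most $\Theta^*$. So over long intervals, uniformly in the initial state, the average type-0 population in service is at most $0.6\beta$. Every level has at least $m$ servers, and type 0 has top priority. Its total population therefore cannot stay above $0.7\beta$ beyond a fixed time $t_1$.

By (F1), $Z\le0.8m$ at some time before $t_1$, with high probability. Since $Z$ has unit jumps, with probability at least $(\zeta-\zeta_1)/2$ there is a stopping time before $t_1$ at which $\zeta_1m\le Z\le0.8m$.

**Step 2: reaching $m'$.** Restart the clock at this stopping time. Let $t_2$ be the multiple of $\Delta$ nearest to $\mu^{-1}\log(1/s)$. Assign types and service times independently in advance, indexing new jobs by their slot and their rank in it. Let $Y$ count the following jobs:

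- among $\lceil\zeta_1m\rceil$ initial type-0 jobs, those whose remaining level-$d$ service time exceeds $t_2$;
- among the first $\lfloor\theta_-\Delta n\rfloor$ jobs of each slot before $t_2$, those of type 0 whose level-$d$ service time exceeds the time from the start of that slot to $t_2$.

Then $Y$ is a sum of a fixed number of independent binomials. The function $m^{-1}\log\mathbb Ee^{\gamma Y}$ has a smooth finite limit $\Lambda$. Our choices make $\Lambda$ arbitrarily close to $\Lambda_s$ on compact sets. The Gärtner–Ellis lower bound [4] states here that

$$
\liminf_n\frac1m\log\mathbb P(Y\ge m)\ge-\sup_\gamma\{\gamma-\Lambda(\gamma)\}.
$$

If $Z$ stays below $m'$ and tracking succeeds, then $Z(t_2)\ge Y$. Therefore $Z$ reaches $m'$ by time $t_2$ with probability at least $e^{-m(I-3g)}$.

**Step 3: restarting the convoy.** Restart the clock when $Z=m'$. Let $\sigma$ be the first time at which at most $\kappa n$ clients are active or have a job in the base. Let $T_1$ be the first time after $\eta/\mu$ at which the base is in $G$, capped at $2\eta/\mu$. Modify the chain until $T_1$ by two rules:

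- The first $\lceil2\delta m\rceil$ jobs created before $\sigma\wedge T_0$ have type 0. No other new job has type 0.
- Type-0 completions at level $d$ are suspended until $\sigma\wedge T_0$.

With high probability, the modified chain creates at most $4\lambda n\eta/\mu$ jobs by $T_1$. On this event, the likelihood ratio of the original chain to the modified one is at least

$$
p_0^{\lceil2\delta m\rceil}\;e^{-\mu mT_0}\;(1-p_0)^{4\lambda n\eta/\mu}\ \ge\ e^{-gm/2},\tag{13}
$$

by the choice of $\eta$, $\mu$ and $\delta$.

We claim that $\sigma\le T_0$ with high probability in the modified chain. If all the forced jobs are created, then $Z\ge(1+\delta)m$. Within one more time unit, type 0 fills level $d$, because $\omega$ is large. No client is then reactivated until $\sigma\wedge T_0$. So the number of job creations and base completions before $\sigma\wedge T_0$ is at most $n$ times a constant of the base. Before $\sigma$, such events occur at rate at least $c_\kappa n$, where $c_\kappa>0$ depends only on the base and $\kappa$. The claim follows for a suitable $T_0$.

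At time $\sigma$ we have $Z\le(1+\delta)m+2$, and $Z$ does not increase again before $T_1$. With high probability it falls below $m'$ within time $O(\delta/\mu)+O(1/\omega)$, during which at most $\kappa n$ jobs are created. The base then holds at most $2\kappa n$ jobs, so it lies in $G$.

Tracking applies from that moment, and the base keeps cycling. Meanwhile each type-0 job at level $d$ leaves at rate $\mu$. Since $\mu T_0$ and $\delta$ are small compared with $\eta$, with high probability

$$
\text{at time }T_1\text{ the base is in }G\quad\text{and}\quad Z\le(1-\eta/2)m.\tag{14}
$$

By (13), event (14) has probability at least $e^{-gm}$ in the original chain.

**Step 4: a long stay.** Restart the clock from (14), and put $S=e^{m(I-g)}$. We show that $Z<m'$ for a further time $S$, with high probability.

Until $Z$ reaches $m'$, type-0 jobs never wait. Each sojourn is the sum of at most $q$ exponentials of rate $\omega$ and one of rate $\mu$. Assign types and sojourns in advance as in Step 2, now to $\lceil\theta_+\Delta n\rceil$ potential jobs per slot. Count all type-0 jobs whose assigned sojourn could allow them to be present during the slot starting at time $t$. Unless tracking fails, this count bounds $Z$ in that slot, up to the hitting time of $m'$.

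The count is a sum of independent Bernoulli variables, with mean at most

$$
m\Big[(1-\eta/2)e^{-\mu t}+\frac{\theta_+}2(1-e^{-\mu t})+O(\mu\Delta+\mu/\omega)+o(1)\Big].
$$

For such a sum with mean at most $vm$, Chernoff's bound says that it reaches $wm>vm$ with probability at most $\exp\{-m(w\log(w/v)-w+v)\}$. Take $w=1-\delta$.

In every slot we may take $v=1-\eta/4$, so the probability tends to zero. After a fixed number of slots, $v$ may be taken close to $\xi$, and the probability is at most $e^{-m(I-g/2)}$. A union bound over $O(S)$ slots, including the tracking failures, proves the claim.

**Step 5: contradiction.** Put $t^*=t_1+t_2+2\eta/\mu$. Let $E_t$ be the event that $Z\ge m'$ at some time in $[t,t+t^*]$, and $Z<m'$ throughout $(t+t^*,t+S]$. Steps 1–4 and the strong Markov property give

$$
\mathbb P(E_0)\ge\frac{\zeta-\zeta_1}4\,e^{-m(I-2g)} .
$$

The events $E_0,E_{2t^*},E_{4t^*},\dots$ with indices at most $S-t^*$ are pairwise disjoint. By stationarity they have equal probability, so $\mathbb P(E_0)=O(1/S)=O(e^{-m(I-g)})$. The two bounds are incompatible for large $n$. Hence $\limsup_n\Theta^{(n)}/n\le2\zeta$. ∎
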